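# The Regime at Arrival on a Small Target for Controlled Regime-Switching Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the regime in which a controlled regime-switching diffusion first reaches a small target. We consider nondegenerate systems in dimension $d\ge2$ with locally Lipschitz coefficients, bounded irreducible switching rates and a Lyapunov function common to all controls. The probability of arriving in a given regime is asymptotically proportional to the integral of that regime's invariant density against its equilibrium measure on the target. This holds uniformly over stationary Markov controls, and over compact targets of small capacity that lie in a fixed ball and away from the starting point. We also find the exact range within which the shape of a shrinking target can bias the odds of two regimes. As an application, we correct the hitting-time representation of the solution of the ergodic HJB system. For uniformly elliptic control-affine models with uniformly convex cost and $d\ge3$, we compute the gain from adapting the control to a target of radius $r$. It occurs at order $r^{(d-2)/(d-1)}$, and its coefficient vanishes when there is only one regime.

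## 1. Introduction

An ergodic control problem asks for a policy with the least long-run average cost. Dynamic programming describes the answer by a solution $(V^*,\rho^*)$ of a Hamilton–Jacobi–Bellman (HJB) equation. Here $\rho^*$ is the optimal average, and $V^*$ measures the relative merit of initial states. For a stable nondegenerate diffusion, $V^*$ has a probabilistic meaning. If $V^*(0)=0$ and $\breve\tau_r$ is the hitting time of the ball of radius $r$ about the origin, then under an optimal control

$$V^*(x)=\lim_{r\downarrow0}\mathbb E_x\int_0^{\breve\tau_r}(c-\rho^*)\,dt, \tag{1.1}$$

where $c$ is the running cost [1, Section 3.7].

Many systems also have a discrete component, and are modelled by regime-switching diffusions [2, 3, 4]. Pradhan and Rathia [5] study the robustness of their optimal controls to model error. Along the way they state (1.1) for such systems, with the normalization $V^*(0,1)=0$ [5, Theorems 4.1(iii) and A.3(1)]. With $N$ regimes, however, the ball shrinks to the $N$ states $(0,1),\dots,(0,N)$, and the limit depends on which one is reached. This raises a question: *in which regime does the process arrive at a small target, and what can the controller do about it?*

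Formally, let $(X,S)$ be the controlled process and let $\tau_K$ be the time at which $X$ enters a compact set $K$. We seek the law of $S_{\tau_K}$ when $K$ is small. The controller may adapt the policy to the target, so the answer must be uniform over policies that are only measurable.

Small targets have been studied at length for a single regime. Ward and Keller [6] developed matched asymptotic expansions. Courtois [7] proved eigenvalue asymptotics for the Laplacian with general holes of small capacity, and [8] gives rigorous expansions for smooth models with a force field. Capacities of non-reversible diffusions are treated in [9].

Switching searchers appear in [10, 11, 12]. The closest work is that of Lawley and Miles [12]. They use matched asymptotics to find mean hitting times and splitting probabilities for Brownian searchers with fluctuating scalar diffusivity and gating. The weighting of regimes by their diffusivity is known from that literature. We know of no rigorous result covering anisotropic regimes, state-dependent rates, measurable feedback and arbitrary targets.

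Our method uses the equilibrium potential of the target as a test function and corrects it by solving a Poisson equation. The corrector is estimated with Khasminskii's cycle construction [13].

**Contributions.** Under Assumptions (A1)–(A6) below, with $d\ge2$ and stationary Markov controls, we prove the following.

1. **The arrival law.** Theorem 3.1 gives the mean hitting time and the joint law of position and regime for any target of small capacity. For the mean time, the error is of optimal order.
2. **The role of shape.** For targets shrinking to a point the law is explicit (Theorem 3.2). In the plane it does not depend on the shape. For $d\ge3$, Theorem 3.3 gives the best possible bounds on this dependence.
3. **The representation formula.** Theorem 4.2 gives the correct form of (1.1). Different optimal controls can give different limits.
4. **The gain from adapting to the target.** Under additional convexity and ellipticity assumptions, Theorem 5.1 gives the first correction with its constant. Its order is $r^{(d-2)/(d-1)}$ for $d\ge3$. For $d=2$, with a smooth interior minimizer, it is $\log\log(1/r)/\log(1/r)$.

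These results do not contradict the continuity and robustness theorems of [5].

**Paper organization.** Section 2 describes the model. Section 3 finds the arrival law, Section 4 treats the ergodic cost, and Section 5 treats control up to the hitting time. Section 6 gives an example and Section 7 concludes. Appendix A contains the estimates on invariant densities and Poisson equations.

## 2. Description of the problem

Let $d\ge2$, let $\mathbb S=\{1,\dots,N\}$, and let $\mathbb U$ be a compact metric space. The state is $Z_t=(X_t,S_t)\in\mathbb R^d\times\mathbb S$, where

$$dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t .$$

The regime jumps from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)\ge0$, driven by a Poisson random measure independent of $W$. Put $m_{ii}=-\sum_{j\ne i}m_{ij}$ and $a=\frac12\sigma\sigma^{\mathsf T}$, and write $f_i=f(\cdot,i)$. The generator is

$$\mathscr L_\zeta f(x,i)=\operatorname{Tr}\big(a_i(x)\nabla^2f_i(x)\big)+b(x,i,\zeta)\cdot\nabla f_i(x)+\sum_jm_{ij}(x,\zeta)f_j(x).$$

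A *stationary Markov control* is a Borel map $v:\mathbb R^d\times\mathbb S\to\mathcal P(\mathbb U)$. We write $g_v(z)=\int g(z,\zeta)\,v(z)(d\zeta)$, and define $\mathscr L_v$ likewise. The set $\mathfrak U_{\rm sm}$ of these controls carries the topology in which $v_n\to v$ means that $g_{v_n}\to g_v$ weak-$*$ in $L^\infty$ for every bounded continuous $g$.

### 2.1. Assumptions

The following conditions are all among those imposed in [5, Section 4].

- **(A1)** *Regularity.* The functions $b,\sigma,m_{ij}$ are continuous, and locally Lipschitz in $x$ uniformly in $\zeta$. Also $|m_{ij}|\le M$.
- **(A2)** *Growth.* $\langle b,x\rangle^++\|\sigma\|^2\le C_0(1+|x|^2)$.
- **(A3)** *Nondegeneracy.* Each $a(x,i)$ is positive definite.
- **(A4)** *Irreducibility.* For each partition of $\mathbb S$ into nonempty sets $\mathbb S_1,\mathbb S_2$, there are $i\in\mathbb S_1$ and $j\in\mathbb S_2$ such that $\min_\zeta m_{ij}(\cdot,\zeta)>0$ on a set of positive measure.
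- **(A5)** *Cost.* The running cost $c(x,i,\zeta)$ is bounded and continuous.
- **(A6)** *Stability.* There are a $C^2$ function $\mathcal V\ge1$ and a continuous function $\ell\ge0$ on $\mathbb R^d\times\mathbb S$, both tending to infinity with $|x|$, such that $\mathscr L_\zeta\mathcal V\le C_0-\ell$ for all $\zeta$.

We use these standard facts from [1, Chapter 5] and [2, 3].

- The space $\mathfrak U_{\rm sm}$ is compact and metrizable, and each $v$ defines a strong Markov process.
- The Itô–Krylov formula holds for functions in $W^{2,p}_{\rm loc}$, $p>d$.
- The Dirichlet problem for $\mathscr L_v$ in a ball, with bounded source and continuous boundary data, is solvable in that class.
- A probability measure is invariant if and only if it annihilates $\mathscr L_vf$ for all $f\in C_c^2$.

### 2.2. Cost criteria

**Ergodic cost.** By Lemma A.1, each $v$ has a unique invariant probability $\eta_v(dx,j)=\varphi^v_j(x)\,dx$, and its density is positive and continuous. Set

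$$\rho_v=\eta_v(c_v),\qquad \rho^*=\min_{v\in\mathfrak U_{\rm sm}}\rho_v,\qquad \mathfrak U^*=\{v:\rho_v=\rho^*\}.$$

**Cost up to a hitting time.** Let $B_r$ be the open ball of radius $r$ about the origin. For closed $K$ put $\tau_K=\inf\{t\ge0:X_t\in K\}$, and let $\breve\tau_r=\tau_{\bar B_r}$. Following [5, Definition A.1], consider

$$\Psi^v_r(z)=\mathbb E^v_z\int_0^{\breve\tau_r}\big(c_v(Z_t)-\rho^*\big)dt,\qquad \Psi_r^*(z)=\inf_{v\in\mathfrak U_{\rm sm}}\Psi_r^v(z).$$

### 2.3. Small targets

Fix any $R\ge2$ so large that $\mathscr L_\zeta\mathcal V\le-1$ outside $B_R$ and the sets in (A4) can be taken inside $B_R$. Put $D=B_{2R}$ and

$$\operatorname{Cap}(K)=\inf\Big\{\int_D|\nabla f|^2:\ f\in C_c^\infty(D),\ f\ge1\text{ on }K\Big\}.$$

A *target* is a compact set $K\subset B_R$ with $\operatorname{Cap}(K)>0$.

For each regime $j$, let $h_j$ minimize $\int_Da_j\nabla f\cdot\nabla f$ over the closure of the same class in $W_0^{1,2}(D)$. The *equilibrium measure* of $K$ in regime $j$ is

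$$\mu_K^j=-\operatorname{div}(a_j\nabla h_j).$$

It is a positive measure on $K$ with mass comparable to $\operatorname{Cap}(K)$, and it does not depend on the control.

We have $0\le h_j\le1$ and $h_j=\int G_j(\cdot,y)\mu^j_K(dy)$, where $G_j$ is the Green function of $-\operatorname{div}(a_j\nabla)$ in $D$. Since $a_j$ is Lipschitz, [14, 15, 16] give

$$G_j(x,y)+|\nabla_xG_j(x,y)|\le C|x-y|^{1-d}\qquad(x,y\in D), \tag{2.1}$$

$$G_j(x,y)\ge C^{-1}|x-y|^{2-d}\qquad(x,y\in\bar B_R,\ d\ge3). \tag{2.2}$$

### 2.4. The arrival and representation problems

- **Arrival.** What is the law of $Z_{\tau_K}$ as $\operatorname{Cap}(K)\to0$?
- **Representation.** What are the limits of $\Psi_r^v$, for $v\in\mathfrak U^*$, and of $\Psi_r^*$? How fast are they approached?

**Notation.** Constants $C$, including those implied by $O(\cdot)$, never depend on $v$, $K$ or $r$. We write $f\in\mathfrak o(\mathcal V)$ if $f/\mathcal V\to0$ as $|x|\to\infty$. Let $A_j=a(0,j)$, fix any $\gamma\in(0,1)$, and set

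$$\omega(\kappa)=\begin{cases}\kappa,&d=2,\\ \kappa\log(2+1/\kappa),&d=3,\\ \kappa^{1/(d-2)},&d\ge4,\end{cases}\qquad \Gamma(y)=\begin{cases}\log(8R/|y|),&d=2,\\ |y|^{2-d},&d\ge3.\end{cases}$$

Finally, $\kappa_r=\varepsilon_r=1/\log(1/r)$ if $d=2$, while $\kappa_r=r^{d-2}$ and $\varepsilon_r=r^\gamma$ if $d\ge3$.

## 3. Analysis of the Arrival Regime

Define a measure on $K\times\mathbb S$ and its total mass by

$$\nu_K^v(F)=\sum_j\int F_j\,\varphi_j^v\,d\mu_K^j,\qquad \lambda_K^v=\nu_K^v(1).$$

**Theorem 3.1.** *Suppose (A1)–(A4) and (A6) hold, and let $d_0>0$. There is $C$ such that, for all $v\in\mathfrak U_{\rm sm}$, all targets $K$, and all $z=(x,i)$ with $|x|\le R$ and $\operatorname{dist}(x,K)\ge d_0$,*

$$\big|\lambda_K^v\,\mathbb E_z^v\tau_K-1\big|\le C\,\omega(\operatorname{Cap}K). \tag{3.1}$$

*Moreover, for every $F\in C^2(\bar D\times\mathbb S)$,*

$$\Big|\mathbb E^v_zF(Z_{\tau_K})-\frac{\nu_K^v(F)}{\lambda_K^v}\Big|\le C\,\|F\|_{C^2}\,\omega(\operatorname{Cap}K). \tag{3.2}$$

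*Proof.* Write $\kappa=\operatorname{Cap}(K)$. After multiplying by a cutoff equal to $1$ on $\bar B_R$, we may assume that $F$ has compact support in $D\times\mathbb S$ and that $\|F\|_{C^2}\le C$.

In Steps 1–3, let $K$ be the closure of a smooth open set. Then $h_j$ is Lipschitz in $D$, equals $1$ on $K$, and belongs to $W^{2,p}(D\setminus K)$ for all finite $p$.

*Step 1: a test function.* Put $f_j=F_jh_j$ and $\tilde b_j=b_v(\cdot,j)-\operatorname{div}a_j$. Define, almost everywhere in $\mathbb R^d$,

$$g_j=2a_j\nabla h_j\cdot\nabla F_j+h_j\operatorname{div}(a_j\nabla F_j)+\tilde b_j\cdot\nabla f_j+\sum_l(m_{jl})_vf_l .$$

This function is bounded. Outside $K$ we have $\operatorname{div}(a_j\nabla h_j)=0$, so $\mathscr L_vf=g$ there.

Integration by parts gives

$$\int a_j\nabla f_j\cdot\nabla\varphi^v_j=\int a_j\nabla h_j\cdot\nabla(F_j\varphi_j^v)-\int\big(2a_j\nabla h_j\cdot\nabla F_j+h_j\operatorname{div}(a_j\nabla F_j)\big)\varphi^v_j .$$

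The first integral on the right equals $\int F_j\varphi_j^v\,d\mu_K^j$. Summing over $j$ and using the stationarity equation (A.3), we obtain the exact identity

$$\eta_v(g)=\nu_K^v(F). \tag{3.3}$$

*Step 2: the corrector is small.* Let $\mu=\sum_j\mu_K^j$. By (2.1),

$$|g_j(y)|\le C\,\mathbf 1_D(y)\int|y-y'|^{1-d}\mu(dy').$$

Hence $\eta_v(|g|)\le C\kappa$. We claim that

$$\sup_{|x|\le R}\int_D\Gamma(x-y)|g_j(y)|\,dy\le C\omega(\kappa). \tag{3.4}$$

For $d=2$ the integral $\int_D\Gamma(x-y)|y-y'|^{1-d}dy$ is bounded, which proves (3.4).

For $d\ge3$ that integral is at most $C\int_{|x-y'|}^{4R}t^{2-d}dt$. Also, $h_j\le1$ and (2.2) show that any ball of radius $t$ has $\mu$-measure at most $Ct^{d-2}$. By Fubini's theorem, the left side of (3.4) is at most

$$C\int_0^{4R}t^{2-d}\min(t^{d-2},\kappa)\,dt\le C\omega(\kappa).$$

This proves the claim. The function $\psi$ associated with $g$ in Lemma A.2 therefore satisfies $|\psi|\le C\omega(\kappa)$ on $\bar B_R\times\mathbb S$.

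*Step 3: stopping.* Let $\tau=\tau_K\wedge T_n$, where $T_n$ are the cycle times of Appendix A. The Itô–Krylov formula, Lemma A.2 and (3.3) give

$$\mathbb E_z^vf(Z_\tau)=f(z)+\nu_K^v(F)\,\mathbb E_z^v\tau+\psi(z)-\mathbb E_z^v\psi(Z_\tau).$$

Taking $F=1$ on $\bar B_R\times\mathbb S$ and letting $n\to\infty$ shows that $\mathbb E_z^v\tau_K<\infty$.

Now $f=F$ on $K\times\mathbb S$, and $|f(z)|\le C\kappa d_0^{1-d}$ by (2.1). Letting $n\to\infty$ for general $F$, we get

$$\big|\mathbb E_z^vF(Z_{\tau_K})-\nu_K^v(F)\,\mathbb E_z^v\tau_K\big|\le C\omega(\kappa).$$

The case $F=1$ is (3.1), and (3.2) follows from the two estimates.

*Step 4: general targets.* Choose smooth targets $K_n\downarrow K$ with $K_{n+1}\subset\operatorname{int}K_n$. Their capacities converge to that of $K$, and their equilibrium potentials converge in $W_0^{1,2}(D)$. Thus $\mu^j_{K_n}\to\mu_K^j$ weakly.

Since $\tau_{K_n}\uparrow\tau_K$, (3.1) passes to the limit. These times increase strictly, so $\tau_K$ is predictable and is almost surely not a jump time of $S$. Hence $Z_{\tau_{K_n}}\to Z_{\tau_K}$, and (3.2) passes to the limit too. ∎

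The theorem allows thin wires and clouds of tiny balls, since only the capacity has to be small. When the diameter is also small, the coefficients can be frozen.

For $d\ge3$, let $\operatorname{cap}_A(K)$ be the capacity of $K$ in $\mathbb R^d$ for the form $\int A\nabla f\cdot\nabla f$. A change of variables gives

$$\operatorname{cap}_A(K)=\sqrt{\det A}\;\operatorname{cap}_I(A^{-1/2}K). \tag{3.5}$$

For $d=2$, define $\operatorname{cap}_A(K)=\sqrt{\det A}\,\operatorname{Cap}(K)$.

**Theorem 3.2.** *Suppose (A1)–(A4) and (A6) hold, and fix $z=(x,i)$ with $0<|x|\le R$. As $r\downarrow0$, uniformly over $v\in\mathfrak U_{\rm sm}$ and targets $K\subset\bar B_r$,*

$$\mathbb P_z^v(S_{\tau_K}=j)=\frac{\varphi_j^v(0)\operatorname{cap}_{A_j}(K)}{\sum_l\varphi_l^v(0)\operatorname{cap}_{A_l}(K)}+O(\varepsilon_r),\qquad \mathbb E^v_z\tau_K=\frac{1+O(\varepsilon_r)}{\sum_l\varphi_l^v(0)\operatorname{cap}_{A_l}(K)}.$$

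*Proof.* Here $\kappa=\operatorname{Cap}(K)\le C\kappa_r$, so $\omega(\kappa)\le C\varepsilon_r$. By Lemma A.1, $\varphi_j^v=\varphi_j^v(0)(1+O(r^\gamma))$ on $K$. In view of Theorem 3.1, it remains to prove that

$$\mu_K^j(K)=\operatorname{cap}_{A_j}(K)\,(1+O(\varepsilon_r)). \tag{3.6}$$

Let $h^0,\mu^0$ be the equilibrium potential and measure for the constant matrix $A_j$. They are taken in $\mathbb R^d$ if $d\ge3$, and in $D$ if $d=2$. Let $\chi\in C_c^\infty(D)$ equal $1$ on $B_R$. Both potentials equal $1$ quasi-everywhere on $K$, so

$$\mu_K^j(K)=\int a_j\nabla h_j\cdot\nabla(\chi h^0),\qquad \mu^0(K)=\int A_j\nabla h^0\cdot\nabla(\chi h_j).$$

Both potentials have energy $O(\kappa)$. On $D\setminus B_{2r}$, they and their gradients are $O(\kappa|y|^{1-d})$. Since $|a_j(y)-A_j|\le C|y|$, subtraction gives

$$|\mu_K^j(K)-\mu^0(K)|\le Cr\kappa+C\kappa^2\int_{2r}^{2R}t^{2-d}dt\le C\kappa\varepsilon_r .$$

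This is (3.6) for $d\ge3$.

For $d=2$, the Green function of $A_j$ multiplied by $\sqrt{\det A_j}$ differs from that of the Laplacian by a bounded function on $\bar B_R\times\bar B_R$. The reciprocal of a capacity is the least Green energy of a probability measure on $K$. Hence $\sqrt{\det A_j}/\mu^0(K)=1/\kappa+O(1)$, which gives (3.6). ∎

For $d\ge3$, take $A=\operatorname{diag}(\lambda_l)$ and the coordinate ellipsoid $\mathcal E$ with semi-axes $\alpha_l$. The classical formula for the capacity of an ellipsoid [17], together with (3.5), reads

$$\operatorname{cap}_A(\mathcal E)=2|\partial B_1|\Big(\int_0^\infty\prod_l(\alpha_l^2+\lambda_lt)^{-1/2}dt\Big)^{-1}. \tag{3.7}$$

For balls, Theorem 3.2 therefore becomes

$$\mathbb P_z^v(S_{\breve\tau_r}=j)=\theta_j^v+O(\varepsilon_r),\qquad \mathbb E_z^v\breve\tau_r=\frac{1+O(\varepsilon_r)}{\kappa_r\Lambda_v}, \tag{3.8}$$

where

$$\theta_j^v=\frac{k_j\varphi_j^v(0)}{\Lambda_v},\qquad \Lambda_v=\sum_jk_j\varphi_j^v(0),\qquad k_j=\begin{cases}2\pi\sqrt{\det A_j},&d=2,\\[4pt] \dfrac{2|\partial B_1|}{\int_0^\infty\det(I+tA_j)^{-1/2}dt},&d\ge3.\end{cases}$$

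We call $\theta^v$ the *arrival law*. It charges every regime, is continuous in $v$, and does not depend on the starting point.

By Theorem 3.2, the odds of regime $j$ against regime $l$ are asymptotically the stationary odds $\varphi^v_j(0)/\varphi^v_l(0)$ times a ratio of capacities. In the plane this ratio is the same for every shape. The next theorem gives its range in higher dimensions.

**Theorem 3.3.** *Let $d\ge3$, let $A,A'$ be positive definite, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $(A')^{-1}A$. Every compact set $K$ of positive capacity satisfies*

$$\sqrt{\lambda_1\lambda_2}\ \le\ \frac{\operatorname{cap}_A(K)}{\operatorname{cap}_{A'}(K)}\ \le\ \sqrt{\lambda_{d-1}\lambda_d}.$$

*Both bounds are best possible. In particular, the ratio is independent of $K$ if and only if $A$ is a multiple of $A'$.*

*Proof.* After a linear change of variables, $A'=I$ and $A=\operatorname{diag}(\lambda_l)$. The function $J(\lambda)=\operatorname{cap}_A(K)$ is homogeneous of degree one and nondecreasing in each variable.

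A contraction increases the Newtonian energy of every measure, and so decreases capacity [18]. By (3.5), $J(\lambda)/\sqrt{\lambda_d}$ is therefore nonincreasing in $\lambda_d$. It follows that

$$J(\lambda)\le\sqrt{\lambda_d/\lambda_{d-1}}\;J(\lambda_1,\dots,\lambda_{d-1},\lambda_{d-1})\le\sqrt{\lambda_{d-1}\lambda_d}\;J(1,\dots,1).$$

For the ellipsoid with semi-axes $(1,\dots,1,\epsilon,\epsilon)$, the integral in (3.7) equals $(\lambda_{d-1}\lambda_d)^{-1/2}\log\epsilon^{-2}+O(1)$. So the upper bound is approached as $\epsilon\downarrow0$. Exchanging $A$ and $A'$ gives the lower bound and its sharpness. ∎

## 4. Analysis of Ergodic Cost

We first record the solvability of the Poisson and HJB equations. In [5], uniqueness is deduced from the representation (1.1), so Appendix A gives a proof that does not use it.

**Theorem 4.1.** *Suppose (A1)–(A6) hold, and let $p>d$.*

*(i) For each $v\in\mathfrak U_{\rm sm}$ there is a unique $V^v\in W^{2,p}_{\rm loc}\cap\mathfrak o(\mathcal V)$ with*

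$$\mathscr L_vV^v+c_v=\rho_v,\qquad V^v(0,1)=0.$$

*These functions are bounded in $C^1(\bar B_R\times\mathbb S)$ uniformly in $v$.*

*(ii) The set $\mathfrak U^*$ is nonempty and compact, and $V^v$ is the same function $V^*$ for all $v\in\mathfrak U^*$. The function*

$$\Delta(z,\zeta)=\mathscr L_\zeta V^*(z)+c(z,\zeta)-\rho^*$$

*has a continuous version with $\min_\zeta\Delta(z,\zeta)=0$. For every $v\in\mathfrak U_{\rm sm}$ we have $\eta_v(\Delta_v)=\rho_v-\rho^*$.*

We can now identify the limits in (1.1).

**Theorem 4.2.** *Suppose (A1)–(A6) hold, and fix $z=(x,i)$ with $x\ne0$.*

*(i) Uniformly in $v\in\mathfrak U_{\rm sm}$,*

$$\mathbb E_z^v\int_0^{\breve\tau_r}\big(c_v(Z_t)-\rho_v\big)dt=V^v(z)-\sum_j\theta_j^vV^v(0,j)+O(\varepsilon_r).$$

*(ii) The limit $\Psi^*(z)=\lim_{r\downarrow0}\Psi_r^*(z)$ exists, and*

$$\Psi^*(z)=V^*(z)-\max_{v\in\mathfrak U^*}\sum_j\theta_j^vV^*(0,j). \tag{4.1}$$

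*Proof.* Take $R\ge|x|$. By Lemma A.3, the expectation in (i) equals $V^v(z)-\mathbb E_z^vV^v(Z_{\breve\tau_r})$. Since $V^v(Z_{\breve\tau_r})=V^v(0,S_{\breve\tau_r})+O(r)$, part (i) follows from (3.8).

Applying (i) to each $v\in\mathfrak U^*$ shows that $\limsup\Psi_r^*(z)$ is at most the right side of (4.1).

For the reverse inequality, choose $v_r$ with $\Psi_r^{v_r}(z)\le\Psi^*_r(z)+r$. By (i), the quantity $(\rho_{v_r}-\rho^*)\mathbb E_z^{v_r}\breve\tau_r$ is bounded. Then (3.8) gives $\rho_{v_r}\to\rho^*$, so every limit point of $(v_r)$ lies in $\mathfrak U^*$.

Lemma A.3 applied to $V^*$ gives, for every $v$,

$$\Psi_r^v(z)=V^*(z)-\mathbb E_z^vV^*(Z_{\breve\tau_r})+\mathbb E_z^v\int_0^{\breve\tau_r}\Delta_v(Z_t)\,dt. \tag{4.2}$$

Since $\Delta\ge0$ and (3.8) is uniform in $v$,

$$\Psi_r^{v_r}(z)\ge V^*(z)-\sum_j\theta_j^{v_r}V^*(0,j)-C\varepsilon_r .$$

The continuity of $v\mapsto\theta^v$ completes the proof. ∎

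**Remark 4.1.** Thus (1.1) holds for an optimal control $v$ exactly when $V^*$ is normalized by $\sum_j\theta_j^vV^*(0,j)=0$. Section 6 shows that the normalization $V^*(0,1)=0$ can fail, and that there may be no normalization that works for all optimal controls.

## 5. Control up to a Hitting Time

A controller who knows $r$ can steer toward the target in favourable regimes and away from it in the others. We now compute what this gains, under one more assumption.

- **(A7)** The set $\mathbb U$ is a compact convex subset of a Euclidean space. The functions $b$ and $m_{ij}$ are affine in $\zeta$, with linear parts bounded uniformly in $x$. For some $\alpha>0$, we have $a\ge\alpha I$ everywhere, and $c(x,i,\zeta)-\alpha|\zeta|^2$ is convex in $\zeta$.

Then $\Delta(z,\cdot)$ has a unique minimizer $v^*(z)$, which is continuous in $z$, and

$$\Delta(z,\zeta)\ge\alpha|\zeta-v^*(z)|^2 . \tag{5.1}$$

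In particular $\mathfrak U^*=\{v^*\}$. Stars on $\theta$, $\varphi$ and $\Lambda$ refer to $v^*$.

Let $\Phi_j$ be the fundamental solution of $-\operatorname{Tr}(A_j\nabla^2)$, and put

$$w_j=V^*(0,j)-\sum_l\theta_l^*V^*(0,l),$$

$$H_j(\xi)=\max_{\zeta\in\mathbb U}\Big[\big(b(0,j,\zeta)-b(0,j,v^*(0,j))\big)\cdot\xi-\Delta(0,j,\zeta)\Big].$$

**Theorem 5.1.** *Suppose (A1)–(A7) hold, and fix $z=(x,i)$ with $x\ne0$. In each of the following cases,*

$$\Psi_r^*(z)=\Psi^*(z)-(\beta+o(1))\,s_r\qquad\text{as }r\downarrow0 .$$

*(i) If $d\ge3$, then*

$$s_r=r^{\frac{d-2}{d-1}},\qquad \beta=\sum_j\theta_j^*\,k_j^{\frac1{d-1}}\,|w_j|^{\frac d{d-1}}\int_{\mathbb R^d}H_j(\nabla\Phi_j(y))\,dy .$$

*(ii) If $d=2$, assume also that each $v^*(0,j)$ is interior to $\mathbb U$, and that $\nabla_\zeta^2c$ exists and is continuous near each $(0,j,v^*(0,j))$. Let $\Sigma_j=(\nabla_\zeta b)(\nabla_\zeta^2c)^{-1}(\nabla_\zeta b)^{\mathsf T}$ at that point. Then*

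$$s_r=\frac{\log\log(1/r)}{\log(1/r)},\qquad \beta=\frac14\sum_j\theta_j^*\,w_j^2\operatorname{Tr}(A_j^{-1}\Sigma_j).$$

*In both cases $\beta$ is finite. It is positive if and only if there is a regime $j$ with $w_j\ne0$ and $b(0,j,\cdot)$ nonconstant.*

*Proof.* Take $R\ge|x|$ and $\gamma>(d-2)/(d-1)$, so that $\varepsilon_r=o(s_r)$. Write $\kappa=\kappa_r$, $s=s_r$, $\delta_v=\rho_v-\rho^*$ and $q_j=k_jw_j$. By the definition of $w_j$,

$$\sum_jq_j\varphi_j^*(0)=0 . \tag{5.2}$$

*Step 1: reduction to a stationary problem.* Define

$$\Xi_r(v)=\delta_v-\kappa\sum_jq_j\varphi_j^v(0).$$

On $D\times\mathbb S$, the function $\Delta_v$ is bounded and has Lebesgue integral at most $C\delta_v$. Split the integral in (A.4) at distance $\delta_v^{1/d}$ from the singularity. Lemma A.2 then gives

$$\mathbb E_z^v\int_0^{\breve\tau_r}\Delta_v(Z_t)\,dt=\delta_v\,\mathbb E_z^v\breve\tau_r+O(\vartheta(\delta_v)),$$

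where $\vartheta(\delta)=\delta^{2/d}$ for $d\ge3$ and $\vartheta(\delta)=\delta\log(2+1/\delta)$ for $d=2$. With (4.2) and (3.8), this yields

$$\Psi_r^v(z)-\Psi^*(z)=\frac{\Xi_r(v)}{\kappa\Lambda_v}+O\Big(\varepsilon_r\big(1+\delta_v/\kappa\big)+\vartheta(\delta_v)\Big). \tag{5.3}$$

Consider a family $(v_r)$ such that

$$\Psi_r^{v_r}(z)\le\Psi^*(z)+o(1)\qquad\text{or}\qquad \Xi_r(v_r)\le o(\kappa). \tag{5.4}$$

Either condition implies $\delta_{v_r}=O(\kappa)$, and hence $v_r\to v^*$. By (5.2), $\sum_jq_j\varphi_j^{v_r}(0)\to0$. Using (5.3) and (5.4) again, we get $\delta_{v_r}=o(\kappa)$. So $\vartheta(\delta_{v_r})=o(s)$, and

$$\Psi_r^{v_r}(z)-\Psi^*(z)=\frac{\Xi_r(v_r)}{\kappa(\Lambda_*+o(1))}+o(s). \tag{5.5}$$

*Step 2: a regularized Green function.* Let $\varrho_j$ be a smooth probability density, supported in $B_1$ and depending only on $|A_j^{-1/2}y|$. Put $\varrho_j^r=r^{-d}\varrho_j(\cdot/r)$. By the mean value property, $\Phi_j*\varrho^r_j=\Phi_j$ outside $B_r$.

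Let $\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$, and define

$$q_j^r=\frac{q_j\varphi_j^*(0)}{\int\varrho_j^r\varphi_j^*}=q_j+O(r^\gamma),\qquad f_j=q_j^r\,\chi\,(\Phi_j*\varrho_j^r).$$

Since $|a_j(y)-A_j|\le C|y|$ on $B_1$, we have

$$\mathscr L_{v^*}f(\cdot,j)=-q_j^r\varrho_j^r+g_j,\qquad |g_j(y)|\le C|y|^{1-d}\mathbf 1_{B_1}(y),$$

and $g$ is bounded for each $r$. Invariance and (5.2) give $\eta_{v^*}(g)=0$. Lemma A.2 therefore provides a solution of $\mathscr L_{v^*}\psi=-g$.

If $d\ge3$, (A.4) gives $|\psi_j(y)|\le C|y|^{5/2-d}$ on $\bar B_R$. If $d=2$, it gives $|\psi|\le C$ there. Outside $B_R$, $\psi$ is an average of its values on $\partial B_R\times\mathbb S$, so $|\psi|\le C$. When $d=2$, the interior $W^{2,4/3}$ estimate also bounds $\psi$ locally in $C^{0,1/2}$.

In both cases, the oscillation of $\psi_j$ on the ball of radius $|y|/2$ about $y\in\bar B_R$ is at most $C|y|^{5/2-d}$. The scaled interior $W^{2,p}$ estimate [19, Theorem 9.11] on that ball gives $|\nabla\psi_j(y)|\le C|y|^{3/2-d}$.

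Set $u=f+\psi$ and $e(y,j)=|\nabla u_j(y)|+\max_l|u_l(y)|$. Then $\mathscr L_{v^*}u(\cdot,j)=-q_j^r\varrho_j^r$, and

$$e(y,j)\le C|y|^{1-d}\qquad(|y|\le R), \tag{5.6}$$

$$|\nabla u_j(y)-q_j^r\nabla\Phi_j(y)|+|u_j(y)|\le C|y|^{3/2-d}\qquad(r<|y|<\tfrac12). \tag{5.7}$$

To control $u$ at infinity, put $\tilde u=(1-\chi)u$. Both $\tilde u$ and $\mathscr L_{v^*}\tilde u$ are bounded uniformly in $r$. By (A7), for every $v$,

$$\mathscr L_v(\tilde u^2)\ge2\tilde u\,\mathscr L_v\tilde u+2\alpha|\nabla\tilde u|^2\ge\alpha|\nabla\tilde u|^2-C .$$

The left side has $\eta_v$-mean zero by Lemma A.3. Consequently

$$\int_{B_R^c\times\mathbb S}e^2\,d\eta_v\le C . \tag{5.8}$$

*Step 3: pointwise optimization.* By (5.8), $\mathscr L_vu$ is $\eta_v$-integrable, so its mean is zero by Lemma A.3. This says that

$$\eta_v\big((\mathscr L_v-\mathscr L_{v^*})u\big)=\sum_jq_j^r\int\varrho_j^r\varphi_j^v=\sum_jq_j\varphi_j^v(0)+O(\varepsilon_r).$$

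Define

$$H^r(y,j)=\max_{\zeta\in\mathbb U}\big[\kappa(\mathscr L_\zeta-\mathscr L_{v^*})u(y,j)-\Delta(y,j,\zeta)\big].$$

Since $\delta_v=\eta_v(\Delta_v)$, every $v$ satisfies

$$\Xi_r(v)\ge-\eta_v(H^r)+O(\kappa\varepsilon_r). \tag{5.9}$$

Equality holds, up to an error of the same order, when $v=\hat v_r$ is a measurable selector of the maximum. Also, (5.1) and the compactness of $\mathbb U$ give

$$0\le H^r\le C\min(\kappa e,\kappa^2e^2). \tag{5.10}$$

*Step 4: evaluation.* We claim that, whenever $v_r\to v^*$,

$$\eta_{v_r}(H^r)=\kappa s\,(\Lambda_*\beta+o(1)). \tag{5.11}$$

By (5.8) and (5.10), the region outside $B_R$ contributes $O(\kappa^2)=o(\kappa s)$.

Let $d\ge3$, so that $\kappa=s^{d-1}$. For $|sy|\le R$, (5.6) and (5.10) give

$$H^r(sy,j)\le C\min(|y|^{1-d},|y|^{2-2d}),$$

and the right side is integrable on $\mathbb R^d$. Since $r=o(s)$, (5.7) gives $\kappa\nabla u_j(sy)\to q_j\nabla\Phi_j(y)$ and $\kappa u_j(sy)\to0$ for $y\ne0$. Also $\varphi_j^{v_r}(sy)\to\varphi_j^*(0)$. By dominated convergence,

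$$s^{-d}\eta_{v_r}(H^r)\longrightarrow\sum_j\varphi_j^*(0)\int_{\mathbb R^d}H_j(q_j\nabla\Phi_j(y))\,dy .$$

The field $\nabla\Phi_j$ is odd and homogeneous of degree $1-d$. So the last integral equals $|q_j|^{d/(d-1)}\int H_j(\nabla\Phi_j)$, which proves (5.11).

Let $d=2$, so that $\kappa s=\kappa^2\log(1/\kappa)$. For fixed $L$, the regions $|y|\le L\kappa$ and $1/L\le|y|\le R$ contribute at most $C_L\kappa^2$.

On the remaining annulus, $\kappa(\mathscr L_\zeta-\mathscr L_{v^*})u(y,j)=\xi\cdot(\zeta-v^*(y,j))$, where by (5.7)

$$\xi=\kappa q_j(\nabla_\zeta b(0,j))^{\mathsf T}\nabla\Phi_j(y)+o(\kappa/|y|),\qquad |\xi|\le C/L .$$

Here $o(\cdot)$ is uniform on the annulus as $r\to0$ and then $L\to\infty$. By (5.1), the maximizer lies within $C|\xi|$ of the interior point $v^*(y,j)$. A second-order Taylor expansion of $\Delta$ in $\zeta$ gives

$$H^r(y,j)=\tfrac12\kappa^2q_j^2\,\Sigma_j\nabla\Phi_j(y)\cdot\nabla\Phi_j(y)+o(\kappa^2/|y|^2).$$

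We have $k_j\nabla\Phi_j(y)=-A_j^{-1}y/(A_j^{-1}y\cdot y)$. After the substitution $y=A_j^{1/2}y'$, the integral of the main term over the annulus is

$$\tfrac14\kappa^2k_jw_j^2\operatorname{Tr}(A_j^{-1}\Sigma_j)\log(1/\kappa)+O_L(\kappa^2).$$

The density on the annulus is $\varphi^*_j(0)+o(1)$, so (5.11) follows.

*Step 5: conclusion.* Choose $v_r$ with $\Psi_r^{v_r}(z)\le\Psi_r^*(z)+s^2$. By Theorem 4.2, this family satisfies (5.4). Then (5.5), (5.9) and (5.11) give

$$\Psi_r^*(z)\ge\Psi^*(z)-(\beta+o(1))s .$$

The family $(\hat v_r)$ also satisfies (5.4), because $H^r\ge0$. It attains equality in (5.9), which gives the matching upper bound.

Finally, $0\le H_j(\xi)\le C\min(|\xi|,|\xi|^2)$, and $H_j$ vanishes identically exactly when $b(0,j,\cdot)$ is constant. The field $\nabla\Phi_j$ takes every nonzero value. Likewise, $\Sigma_j=0$ exactly when $b(0,j,\cdot)$ is constant. This proves the assertions about $\beta$. ∎

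**Remark 5.1.** By Theorem 4.2(i), the fixed control $v^*$ satisfies $\Psi_r^{v^*}-\Psi^*=O(\varepsilon_r)=o(s_r)$. So the term $\beta s_r$ comes entirely from adapting the control to the target. For $d\ge3$ it is earned at distance of order $s_r$ from the origin, far outside the target. With a single regime, $w_1=0$ and this term disappears.

The arrival law also solves the problem of reaching the target cheaply and in a preferred regime. For a terminal cost $F:\mathbb S\to\mathbb R$, put

$$\mathcal J_r^v=\mathbb E_z^v\Big[\kappa_r\int_0^{\breve\tau_r}c_v(Z_t)\,dt+F(S_{\breve\tau_r})\Big],\qquad \mathcal J^v=\frac{\rho_v}{\Lambda_v}+\sum_j\theta_j^vF(j).$$

**Corollary 5.1** (Robustness to an incorrect target size). *Suppose (A1)–(A6) hold, and fix $z=(x,i)$ with $x\neq0$. Then $\sup_v|\mathcal J_r^v-\mathcal J^v|\le C\varepsilon_r$ for small $r$. Hence, within $\mathfrak U_{\rm sm}$, a control that is $\epsilon$-optimal for a small radius $r'$ is $(\epsilon+2C\varepsilon_r+2C\varepsilon_{r'})$-optimal for the radius $r$.*

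*Proof.* By Theorem 4.2(i), the expected running cost is $\rho_v\mathbb E_z^v\breve\tau_r+O(1)$. Now apply (3.8) and $\kappa_r\le\varepsilon_r$. ∎

## 6. Example

Let $N=2$, let $\mathbb U$ be the closed unit ball of $\mathbb R^d$, and take

$$b=-x+\zeta,\qquad a=I,\qquad m_{12}=m_{21}=1,\qquad c=\mathbf 1_{\{i=2\}}+\alpha|\zeta|^2,$$

with $0\le\alpha\le1$. Assumptions (A1)–(A6) hold with $\mathcal V=1+|x|^2$. The control $v=0$ is optimal, and

$$\rho^*=\tfrac12,\qquad V^*(\cdot,1)=0,\qquad V^*(\cdot,2)=\tfrac12 .$$

**Failure of (1.1).** Under $v=0$, the processes $X$ and $S$ are independent and $\breve\tau_r\to\infty$. Hence

$$\Psi_r^v(x,1)=-\tfrac14\big(1-\mathbb Ee^{-2\breve\tau_r}\big)\longrightarrow-\tfrac14\ne V^*(x,1).$$

This agrees with Theorem 4.2, since $\theta^v=(\frac12,\frac12)$.

**Dependence on the optimal control.** Let $\alpha=0$, so that every control is optimal. Let $\phi$ be the standard Gaussian density, and take $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\operatorname{div}\xi(0)\ne0$. Put

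$$\varphi_j=\tfrac12\phi+(-1)^j\epsilon\operatorname{div}\xi,\qquad v(\cdot,j)=\frac{\nabla\varphi_j+x\varphi_j-2(-1)^j\epsilon\,\xi}{\varphi_j}.$$

For small $|\epsilon|$, the control $v$ takes values in $\mathbb U$. Substitution in the stationarity equation shows that $\varphi^v=\varphi$. The limit $V^*-\frac12\theta_2^v$ of $\Psi_r^v$ therefore varies with $\epsilon$.

**A positive gain.** Let $\alpha>0$. Then (A7) holds and $w=(-\frac14,\frac14)$, so $\beta>0$ in every dimension. For $d=2$, $\beta=1/(64\alpha)$.

**Sharpness of (3.1).** Take $v=-x/|x|$ and $K=\bar B_r$. Then $X$ has a radial invariant density $\pi(t)\propto e^{-t-t^2/2}$, where $t=|x|$. Solving the radial equations gives

$$\lambda_K^v\,\mathbb E_z^v\breve\tau_r=\Big(\int_r^{2R}t^{1-d}dt\Big)^{-1}\int_r^{|x|}t^{1-d}\,\frac{\pi(r)}{\pi(t)}\,\eta_v(B_t^c\times\mathbb S)\,dt .$$

The factor multiplying $t^{1-d}$ in the last integral is $1+(t-r)+O(t^2)$. Hence $\lambda_K^v\mathbb E_z^v\breve\tau_r-1$ is asymptotic to $r\log(1/r)$ for $d=3$, and to $r/(d-3)$ for $d\ge4$. For $d=2$, its values at two different starting radii differ by a quantity of order $1/\log(1/r)$. In each case this is the order of $\omega(\operatorname{Cap}K)$.

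## 7. Conclusion

For stable nondegenerate regime-switching diffusions in dimension at least two, the regime at arrival on a small target is governed by the invariant density and the capacity in each regime. To leading order, a stationary Markov control acts only through the first of these, and the shape of the target only through the second. This fixes the constant in the hitting-time representation of the relative value function. Under convexity assumptions it also yields the first correction to the optimized representation.

Our estimates use bounded switching rates and nondegeneracy in every regime. Rates that grow as the target shrinks, and regimes that diffuse only in some directions, remain to be studied.

## Appendix A. Invariant Densities and the Poisson Equation

Assume (A1)–(A4) and (A6), and put $Q=\bar B_R\times\mathbb S$. We use two published estimates. Their constants depend only on the ellipticity and coefficient bounds in $D$ and, for the first, on the lower bounds in (A4). They are therefore uniform in $v$.

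*Harnack's inequality* [20, 21]. Every nonnegative strong solution of $\mathscr L_vf=0$ in $D\times\mathbb S$ satisfies $\sup_Qf\le C_H\inf_Qf$. Consequently the same inequality holds for $f(z)=\mathbb E_z^vk(Z_{\tau_{D^c}})$, for any Borel $k\ge0$.

*Aronson's bound* [22]. The diffusion in a fixed regime, killed on leaving $D$, has transition density at most $Cp_t(x-y)$ for $t\le1$. Here $p_t$ is the heat kernel of a fixed multiple of the Laplacian. The bound applies because $a$ is Lipschitz, so the generator has divergence form with a bounded drift.

For the switching process killed on leaving $D$, paths with $n$ switches contribute at most $C^{n+1}(NMt)^np_t/n!$ to the density. The density is thus at most $Cp_t$ for $t\le1$, and at most $C\,\mathbb P^v_z(\tau_{D^c}>t-1)$ for $t>1$. Since $\mathbb E^v_z\tau_{D^c}\le C$, integration in $t$ gives

$$\mathbb E_{x,i}^v\int_0^{\tau_{D^c}}|g(Z_t)|\,dt\le C\sum_j\int_D\Gamma(x-y)|g_j(y)|\,dy. \tag{A.1}$$

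Let $T$ be the first return of $X$ to $\bar B_R$ after $\tau_{D^c}$, and let $T_n$ be its iterates, with $T_0=0$. By (A6) and the local bounds on the coefficients, $C^{-1}\le\mathbb E_z^vT\le C$ on $Q$.

Put $Pf(z)=\mathbb E_z^vf(Z_T)$. Harnack's inequality gives

$$\operatorname{osc}_QPf\le(1-C_H^{-1})\operatorname{osc}_Qf,$$

so $P$ has a unique invariant law $\varpi$. Khasminskii's construction [13, Chapter 4], [4, Chapter 4] yields the invariant probability

$$\eta_v(g)=\frac{\mathbb E^v_\varpi\int_0^Tg(Z_t)\,dt}{\mathbb E^v_\varpi T}. \tag{A.2}$$

The regularity argument in the next lemma follows [23]. Continuity of the ergodic cost in the control is also studied in [24].

**Lemma A.1.** *The invariant probability $\eta_v$ is unique and has a positive density $\varphi^v$. On each ball, $\varphi^v$ is bounded below by a positive constant and bounded in $W^{1,p}$, for every finite $p$, uniformly in $v$. The map $v\mapsto\varphi^v$ is continuous for locally uniform convergence. Under (A5), $v\mapsto\rho_v$ is continuous.*

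*Proof.* Let $\eta$ be any invariant probability. Take a ball $B$, a cutoff $\chi\in C_c^\infty(B)$ and $\xi\in C_c^\infty(B)$. Solve $\operatorname{Tr}(a_j\nabla^2f)=\xi$ in $B$ with zero boundary values. Testing invariance with $\chi f\mathbf 1_{\{i=j\}}$ gives

$$\Big|\int\chi\xi\,d\eta(\cdot,j)\Big|\le C\int_{B\times\mathbb S}(|f|+|\nabla f|)\,d\eta .$$

Since $\|f\|_{C^1}\le C\|\xi\|_{L^q}$ for $q>d$, the measure $\eta$ has a density $\varphi\in L^p_{\rm loc}$ for some $p>1$. Since $\|f\|_{W^{1,p'}}\le C\|\xi\|_{W^{-1,p'}}$, a local $L^p$ bound on $\varphi$ implies a local $W^{1,p}$ bound. Iterating with the Sobolev embedding reaches every finite $p$.

Invariance can now be written, for compactly supported Lipschitz $f$, as

$$\sum_j\int a_j\nabla f_j\cdot\nabla\varphi_j=\sum_j\int\Big(\tilde b_j\cdot\nabla f_j+\sum_l(m_{jl})_vf_l\Big)\varphi_j, \tag{A.3}$$

where $\tilde b_j=b_v(\cdot,j)-\operatorname{div}a_j$. Each $\varphi_j$ is thus a nonnegative weak supersolution of a scalar equation. By the weak Harnack inequality [19, Theorem 8.18], it is either positive or identically zero.

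If $\varphi_j\equiv0$, then (A.3) forces $(m_{lj})_v\varphi_l=0$ almost everywhere for all $l$. So (A4) rules out vanishing components. Distinct ergodic invariant measures are mutually singular, so uniqueness follows.

Let $v_n\to v$. The measures $\eta_{v_n}$ are tight because $\eta_{v_n}(\ell)\le C_0$. Their densities therefore have subsequences that converge locally uniformly and in $L^1$. Each limit annihilates $\mathscr L_vf$ for $f\in C_c^2$, and so equals $\varphi^v$. This proves both continuity statements. The uniform lower bound follows from the compactness of $\mathfrak U_{\rm sm}$. ∎

**Lemma A.2.** *Let $g$ be locally bounded and $\eta_v$-integrable. There is a function $\psi$ on $Q$ with*

$$|\psi(x,i)|\le C\Big(\sum_j\int_D\Gamma(x-y)|g_j(y)|\,dy+\eta_v(|g|)\Big) \tag{A.4}$$

*such that, for $z\in Q$ and every integrable stopping time $\tau$ with $Z_\tau\in Q$,*

$$\mathbb E_z^v\int_0^\tau g(Z_t)\,dt=\eta_v(g)\,\mathbb E_z^v\tau+\psi(z)-\mathbb E_z^v\psi(Z_\tau). \tag{A.5}$$

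*If $g$ is bounded, extend $\psi$ outside $Q$ by (A.5) with $\tau=\breve\tau_R$. Then $\psi\in W^{2,p}_{\rm loc}\cap\mathfrak o(\mathcal V)$ for all finite $p$, and $\mathscr L_v\psi=\eta_v(g)-g$.*

*Proof.* Put $\bar g=g-\eta_v(g)$ and $\psi_0(z)=\mathbb E_z^v\int_0^T\bar g(Z_t)\,dt$. By Harnack's inequality and (A.2),

$$\mathbb E_z^v\int_{\tau_{D^c}}^T|g(Z_t)|\,dt\le C\eta_v(|g|)\qquad(z\in Q).$$

Together with (A.1), this bounds $\mathbb E_z^v\int_0^T|\bar g(Z_t)|\,dt$ by the right side of (A.4).

By (A.2), $\varpi(\psi_0)=0$. Harnack's inequality gives $|P\psi_0|\le C_H\varpi(|\psi_0|)\le C\eta_v(|g|)$. Hence $\psi=\sum_{n\ge0}P^n\psi_0$ converges geometrically, satisfies (A.4), and solves $\psi=\psi_0+P\psi$.

It follows that

$$M_n=\int_0^{T_n}\bar g(Z_t)\,dt+\psi(Z_{T_n})$$

is a martingale whose increments have bounded conditional first absolute moments.

Let $n^*$ be the first $n$ with $T_n>\tau$. Because $Z_\tau\in Q$, the time $\tau$ precedes the exit from $D$ in its cycle. So $T_{n^*}$ is the end of the first cycle of the process restarted at $\tau$. In particular,

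$$C^{-1}\mathbb E^v_zn^*\le\mathbb E^v_zT_{n^*}\le\mathbb E^v_z\tau+C .$$

Optional stopping and the strong Markov property now give

$$\psi(z)=\mathbb E^v_zM_{n^*}=\mathbb E^v_z\Big[\int_0^\tau\bar g(Z_t)\,dt+(\psi_0+P\psi)(Z_\tau)\Big],$$

which is (A.5).

Let $g$ be bounded. The extension satisfies (A.5) for all $z$, and $|\psi(z)|\le C\|g\|_\infty(1+\mathbb E_z^v\breve\tau_R)$. For each $n$ we have $\mathscr L_\zeta\mathcal V\le-n$ outside some ball, so $\mathbb E_z^v\breve\tau_R\le\mathcal V(z)/n+C_n$. Thus $\psi\in\mathfrak o(\mathcal V)$.

Finally, apply (A.5) to the first visit to $Q$ after the exit from an arbitrary ball. It shows that $\psi$ is, in that ball, the probabilistic solution of $\mathscr L_v\psi=-\bar g$ with bounded Borel boundary data. Such solutions are strong $W^{2,p}_{\rm loc}$ solutions. This is true for continuous data, and interior estimates preserve it under bounded pointwise limits. ∎

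**Lemma A.3.** *Let $f\in W^{2,p}_{\rm loc}\cap\mathfrak o(\mathcal V)$ with $p>d$. Let $\tau$ be an integrable stopping time with $Z_\tau\in Q$ and $\mathbb E_z^v\int_0^\tau(\mathscr L_vf)^-(Z_t)\,dt<\infty$. Then*

$$\mathbb E_z^vf(Z_\tau)-f(z)=\mathbb E_z^v\int_0^\tau\mathscr L_vf(Z_t)\,dt .$$

*If $(\mathscr L_vf)^-$ is $\eta_v$-integrable, then $\eta_v(\mathscr L_vf)=0$.*

*Proof.* Apply the Itô–Krylov formula up to $\tau\wedge\tau_n$, where $\tau_n$ is the exit time from $B_n$. By (A6),

$$\mathbb E_z^v\big[|f(Z_{\tau_n})|;\ \tau_n<\tau\big]\le\big(\mathcal V(z)+C_0\mathbb E_z^v\tau\big)\sup_{\partial B_n\times\mathbb S}\frac{|f|}{\mathcal V}\longrightarrow0 .$$

Monotone convergence, applied to the positive and negative parts of $\mathscr L_vf$, gives the first claim. For the second, take $\tau=T$ with initial law $\varpi$ and use (A.2). ∎

*Proof of Theorem 4.1.* (i) Apply Lemma A.2 to $g=c_v$ and subtract a constant. The uniform bound follows from (A.4) and interior estimates. By Lemma A.3, the difference $f$ of two solutions satisfies $Pf=f$. It is therefore constant on $Q$, and then everywhere.

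(ii) By Lemma A.1, $\mathfrak U^*$ is nonempty and compact. Choose $v^*\in\mathfrak U^*$ and put $V^*=V^{v^*}$.

Let $v$ minimize $\Delta(z,\cdot)$ inside some ball and equal $v^*$ outside it. Then $\Delta_v\le0$ and $\mathscr L_vV^*$ is bounded. Lemma A.3 gives $\eta_v(\Delta_v)=\rho_v-\rho^*\ge0$. Since $\varphi^v>0$ and the ball is arbitrary, $\min_\zeta\Delta=0$ almost everywhere. Second derivatives of $V^*$ cancel in $\Delta-\min_\zeta\Delta$, so this is a continuous version of $\Delta$.

Now $\mathscr L_vV^*\ge\rho^*-c_v$ for every $v$, and Lemma A.3 gives $\eta_v(\Delta_v)=\rho_v-\rho^*$. If $v\in\mathfrak U^*$, then $\Delta_v=0$ almost everywhere, and $V^v=V^*$ by (i). ∎

## References

1. A. Arapostathis, V. S. Borkar and M. K. Ghosh, *Ergodic Control of Diffusion Processes*, Cambridge University Press, 2012.
2. M. K. Ghosh, A. Arapostathis and S. I. Marcus, Optimal control of switching diffusions with application to flexible manufacturing systems, *SIAM J. Control Optim.* 31 (1993).
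3. M. K. Ghosh, A. Arapostathis and S. I. Marcus, Ergodic control of switching diffusions, *SIAM J. Control Optim.* 35 (1997).
4. G. Yin and C. Zhu, *Hybrid Switching Diffusions: Properties and Applications*, Springer, 2010.
5. S. Pradhan and D. Rathia, Robustness of optimal control for controlled regime-switching diffusions with incorrect models, arXiv:2511.17121. Statements and numbering refer to the November 2025 version.
6. M. J. Ward and J. B. Keller, Strong localized perturbations of eigenvalue problems, *SIAM J. Appl. Math.* 53 (1993).
7. G. Courtois, Spectrum of manifolds with holes, *J. Funct. Anal.* 134 (1995).
8. M. Nursultanov, W. Trad and L. Tzou, Narrow escape problem in the presence of the force field, *Math. Methods Appl. Sci.* 45 (2022).
9. C. Landim, M. Mariani and I. Seo, Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes, *Arch. Ration. Mech. Anal.* 231 (2019).
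10. J. Reingruber and D. Holcman, Gated narrow escape time for molecular signaling, *Phys. Rev. Lett.* 103 (2009).
11. A. Godec and R. Metzler, First passage time statistics for two-channel diffusion, *J. Phys. A* 50 (2017).
12. S. D. Lawley and C. E. Miles, Diffusive search for diffusing targets with fluctuating diffusivity and gating, *J. Nonlinear Sci.* 29 (2019).
13. R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.
14. W. Littman, G. Stampacchia and H. F. Weinberger, Regular points for elliptic equations with discontinuous coefficients, *Ann. Scuola Norm. Sup. Pisa* 17 (1963).
15. M. Grüter and K.-O. Widman, The Green function for uniformly elliptic equations, *Manuscripta Math.* 37 (1982).
16. G. Dolzmann and S. Müller, Estimates for Green's matrices of elliptic systems by $L^p$ theory, *Manuscripta Math.* 88 (1995).
17. G. J. Tee, Surface area and capacity of ellipsoids in $n$ dimensions, *New Zealand J. Math.* 34 (2005).
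18. N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.
19. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
20. A. Arapostathis, M. K. Ghosh and S. I. Marcus, Harnack's inequality for cooperative weakly coupled elliptic systems, *Comm. Partial Differential Equations* 24 (1999).
21. B. Sirakov, Some estimates and maximum principles for weakly coupled systems of elliptic PDE, *Nonlinear Anal.* 70 (2009).
22. D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).
23. V. I. Bogachev, N. V. Krylov and M. Röckner, On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions, *Comm. Partial Differential Equations* 26 (2001).
24. S. Pradhan and D. Rathia, On the approximation of optimal control in regime-switching diffusions, arXiv:2607.07896.
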